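\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\lo}{\varnothing}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{Simple Perfect Load Balancing on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible tokens lie on the $n$ nodes of a connected graph $G=(V,E)$. In every time step, the endpoints of a uniformly random edge share their tokens as evenly as they can. If a fair coin places the excess token, then on every graph some inputs need $\Omega(n^2)$ steps to reach \emph{perfect balance}, where any two loads differ by at most one. We show that on sparse graphs a biased coin removes this barrier. An odd sum splits into an odd half and an even half, and we give the odd half to the endpoint $u$ of the edge $uv$ with probability $w_u/(w_u+w_v)$. Every connected graph has fixed node weights $w$ for which this process reaches perfect balance from any input, with high probability, within
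\[
O\Bigl(\frac{|E|}{\lambda}\bigl(\log\Delta+(d\log n)^{O(1)}\bigr)\Bigr)
\]
steps. Here $\lambda$ is the spectral gap of the Laplacian, $d$ is the maximum degree, and $\Delta$ is the initial discrepancy. For polylogarithmic $d$, this matches the spectral bound for divisible load up to a polylogarithmic factor.
\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible tokens lie on the $n$ nodes of a connected graph $G=(V,E)$, and that initially the loads of any two nodes differ by at most $\Delta$. In every time step a uniformly random edge is activated, and its endpoints share their tokens as evenly as they can. For the complete graph, Berenbrink, Friedetzky, Kaaser, and Kling~\cite{BFKK} proved that $O(n\log n+n\log\Delta)$ steps bring all loads within one of the rounded average. Going on to \emph{perfect balance}, where any two loads differ by at most one, is much more expensive, because a last surplus token has to find a last missing token. If a fair coin places the excess token of an odd sum, this takes $\Omega(n^2)$ steps on every graph. Divisible load, in contrast, is balanced within the \emph{spectral bound} of $O(\frac{|E|}{\lambda}\log(n\Delta))$ steps, where $\lambda$ is the spectral gap of the Laplacian.

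We close this gap, up to a polylogarithmic factor, on all graphs of polylogarithmic maximum degree $d$. Only the coin changes. Each node has a fixed weight, and the odd one of two unequal halves goes to an endpoint with probability proportional to its weight. We construct weights for which the process is perfectly balanced, with high probability, after $O(\frac{|E|}{\lambda}(\log\Delta+(d\log n)^{O(1)}))$ steps. For polynomial $\Delta$, this is $n\,(\log n)^{O(1)}$ on bounded-degree expanders and on the hypercube, so the number of steps per node drops from linear to polylogarithmic. On the torus of fixed dimension $r\ge3$ it is $n^{1+2/r}(\log n)^{O(1)}$. The weights are computed once, centrally, from the graph alone. After that, the load is the only state of a node that changes. Nodes need no clock and no knowledge of $m$ or $\Delta$.

The rule uses parity for the following reason. A bias in the placement of the \emph{larger} half moves surplus and deficit in opposite directions. However, a load one above an integer average and a load one below it have the same parity. Our rule therefore moves both in the same direction, and suitable weights form a funnel in which they meet. Since the parity of the average is unknown, we build one funnel for odd loads and one for even loads. The difficulty is that a funnel can be clogged by loads of one sign, and that each funnel is an obstacle for loads of the other parity.

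\paragraph{Related Work.}
We restrict attention to pairwise balancing of indivisible tokens. With fair coins, Sauerwald and Sun~\cite{SS} obtained constant discrepancy on regular graphs within the spectral bound. Berenbrink et al.~\cite{BEF} improved this to discrepancy $3$ on all connected graphs, also for the random edge model used here. No such result can hold for discrepancy $1$; see Proposition~\ref{prop:lower} and, for a related impossibility result on randomly oriented balancing networks, Mavronicolas and Sauerwald~\cite{MS}.

In control theory, perfect balance is called \emph{quantized consensus}~\cite{KBS}. The general time bounds for such pairwise protocols go through the meeting time of two random walks~\cite{SCHK,BEO}. The same obstacle appears when two opinions annihilate each other in a majority protocol. Rybicki et al.~\cite{RSSV} bound the annihilation time by the relaxation time, but their bound deteriorates as the two opinions become equally frequent. Closest in spirit to our work is a protocol of Rybicki, Solnerzik, and Vacus~\cite{RSV}, which directs both opinions towards the root of a tree and takes $O(n^2\log n)$ steps. A protocol that is substantially faster cannot send a constant fraction of the tokens through one node of bounded degree.

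Fixed orientations are known to give perfect balance in special settings. Examples are the counting networks of logarithmic depth by Klugerman and Plaxton~\cite{KP}, which prescribe both the topology and the schedule, the suitably oriented periodic circuits of Rabani, Sinclair, and Wanka~\cite{RSW}, and the ring algorithm of Gehrke, Plaxton, and Rajaraman~\cite{GPR}. We know of no earlier memoryless rule that reaches perfect balance in nearly the spectral time on all bounded-degree graphs, or even on all bounded-degree expanders.

Several of our tools are borrowed, although we prove the versions we need. Phase~1 is the potential argument of~\cite{BFKK}. Lemma~\ref{lem:hardy} is a variant of the Hardy inequalities built from two superharmonic functions in~\cite{DFP,KPP}. In Phase~3, taking square roots of densities follows~\cite{HO}, moving one particle while the others are frozen follows Dyson~\cite{Dyson}, and passing from an eigenvalue bound to a bound for arbitrary initial states is in the spirit of~\cite{KOV}.

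\subsection{Model and Notation}

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and maximum degree $d$. We assume that $n$ exceeds a large absolute constant, and \emph{with high probability} (w.h.p.) means with probability at least $1-n^{-2}$. The \emph{load vector} at time $t$ is $\ell(t)\in\mathbb{Z}^V$, and $\lo=m/n$ is the \emph{average load}. The \emph{discrepancy} is the largest load minus the smallest load, and $\Delta\ge1$ is its initial value. The discrepancy never increases, so perfect balance persists once it is reached.

Each node $v$ has a \emph{weight} $w_v\in(0,\infty)$, except that one node may have weight $\infty$ and one may have weight $0$. A time step consists of two actions.
\begin{enumerate}
\item An edge $uv\in E$ is drawn uniformly at random.
\item If $\ell_u+\ell_v$ is even, both nodes get half of it. Otherwise exactly one of $\lceil(\ell_u+\ell_v)/2\rceil$ and $\lfloor(\ell_u+\ell_v)/2\rfloor$ is odd. Node $u$ gets the odd value with probability $w_u/(w_u+w_v)$ and the even value otherwise. Node $v$ gets the remaining value.
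\end{enumerate}
A node of weight $\infty$ always gets the odd value, and a node of weight $0$ always gets the even value. Equal weights give the usual process with fair coins.

Let $L$ be the Laplacian, $Lf(u)=\sum_{v\sim u}(f(u)-f(v))$, and let $K$ be its pseudoinverse. Let $\lambda$ be the smallest nonzero eigenvalue of $L$ and put $\tau=1/\lambda$. It is standard that $1/(2d)\le\tau\le n^2$. We write $\delta_v$ for the unit vector at $v$, $\bar f$ for the mean of $f$, $\|\cdot\|$ for the Euclidean norm, and $y_+=\max\{y,0\}$. For an edge $e=uv$ with an arbitrary fixed orientation, let $\nabla_ef=f(u)-f(v)$. The form $\D(f)=\sum_e(\nabla_ef)^2=\ip{f}{Lf}$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|f-\bar f\|^2\le\tau\,\D(f).
\end{equation}
Finally, $X\lesssim Y$ means that $X\le(d\ln n)^{C}\,Y$ for an absolute constant $C$. In particular, $1\lesssim\tau$. Terms written as $o(1)$ tend to zero with $n$, uniformly in all other parameters.

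\section{Analysis}

We first construct the weights and then analyze the process in three phases. In Phase~1, a quadratic potential drops to a polynomial in $n$. In Phase~2, the deviation from the average becomes flat, which means that a good part of it consists of single surplus or missing tokens on distinct nodes. In Phase~3, the core of the proof, these tokens annihilate each other. A coupling allows us to repeat the last two phases until no deviation is left, which gives the following result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every connected graph $G$ has weights $w$, depending only on $G$, with the following property. For any initial load vector with discrepancy $\Delta$, the number $T$ of time steps until all loads are in $\{\lfloor\lo\rfloor,\lceil\lo\rceil\}$ satisfies, w.h.p.,
\[
T=O\Bigl(\frac{|E|}{\lambda}\bigl(\log\Delta+(d\log n)^{C}\bigr)\Bigr).
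\]
\end{theorem}

We do not optimize $C$. Some dependence on $d$ is necessary. On the complete graph we have $|E|/\lambda<n$, but a last surplus token and a last missing token vanish only when their edge is drawn, which takes $\Omega(n^2)$ steps under any rule. The next two simple bounds show that fair coins do not suffice, and that for polynomial $\Delta$ Theorem~\ref{thm:main} is tight up to the factor $(d\log n)^{O(1)}$ on every graph.

\begin{proposition}\label{prop:lower}
The following holds on every connected graph.
\begin{enumerate}
\item[(a)] With fair coins, for every $t$ there is an input with $\Delta=2$ and $\Pr[T\le t]\le t/\binom n2$.
\item[(b)] There is an input with $\Delta\le2n^5$ such that $\Pr[T>|E|/\lambda]\ge1/3$ for every way of placing the excess tokens, even one that uses memory and global information.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put loads $0$ and $2$ on a uniformly random ordered pair of nodes, and load $1$ elsewhere. Until these two loads interact, the process agrees with the one that swaps the contents of the drawn edge with probability $1/2$. In the swapping process the pair remains uniform, so in each step it equals the drawn edge with probability $1/\binom n2$. Take a union bound over the steps and fix the best initial pair.

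(b) Let $f$ be a unit eigenvector for $\lambda$, let $\ell(0)=\lfloor n^5f\rfloor+n^5$, and let $Y_t=\ip{f}{\ell(t)}$. Rounding changes $Y_t$ by at most $1$ per step, so $\Ex Y_{t+1}\ge(1-\frac{\lambda}{2|E|})\Ex Y_t-1$. For $t=\lfloor|E|/\lambda\rfloor\le n^4$ this gives $\Ex Y_t\ge(1/2-o(1))n^5$. On the other hand, $Y_t\le\|\ell(t)-\lo\|\le\|\ell(0)-\lo\|\le n^5+\sqrt n$ always holds, and $Y_t\le\sqrt n$ under perfect balance. Hence $\Pr[T>t]\ge1/2-o(1)$.
\end{proof}

From now on we work in continuous time: every edge is activated by its own Poisson clock of rate $1$. We write $\A$ for the generator of this process, so that $\A Z$ is the expected rate of change of a quantity $Z$. We return to time steps at the very end.

\subsection{Preparation: Choosing the Weights}

The funnels are built from Green's functions. For $r\in V$, let $g_r$ be the vector $K\delta_r$, shifted by a constant so that its minimum is $0$. Thus $Lg_r=\delta_r-1/n$. The next lemma holds for every connected graph, and we also apply it to subgraphs of $G$.

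\begin{lemma}\label{lem:green}
Let $r\in V$.
\begin{enumerate}
\item[(a)] There is a random path that starts at $r$, along which $g_r$ strictly decreases, that ends at a uniformly random node, and that uses each edge $e$ with probability $|\nabla_eg_r|$. In particular, $|\nabla_eg_r|\le1$ and $g_r\le\diam(G)$.
\item[(b)] $\bar g_r\lesssim\tau/n$.
\item[(c)] Let $\theta\ge\tau/n$ and $h=g_r+\theta$. Then $h\le n^4\theta$, $h(u)\le3d\,h(v)$ for $u\sim v$, and $\D(\sqrt h)\le4\ln n$.
\item[(d)] $\sum_e|\nabla_eg_r|\lesssim\sqrt\tau$ and $\diam(G)\lesssim\sqrt\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient of $g_r$ is an acyclic flow that sends $1/n$ from $r$ to every other node. Decompose it into paths, and add the trivial path at $r$ with weight $1/n$.

(b) We have $K(r,v)=\int_0^\infty(e^{-tL}(r,v)-1/n)\,dt$, and the integrand is at least $-\min\{1/n,e^{-t/\tau}\}$. Hence $\bar g_r=-\min_vK(r,v)\le\tau(1+\ln n)/n$.

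(c) The first claim follows from $g_r\le n$ and $\theta\ge1/(2dn)$. Since $Lh(v)\ge-1/n$, we have $h(u)\le d\,h(v)+1/n\le3d\,h(v)$. The inequality $(\sqrt y-\sqrt z)^2\le(y-z)\ln(y/z)$ gives $\D(\sqrt h)\le\ip{Lh}{\ln h}\le\ln(h(r)/\theta)$.

(d) Take $\theta=\tau/n$. By Cauchy--Schwarz, (b), and (c), we get $(\sum_e|\nabla_eg_r|)^2\le\D(\sqrt h)\cdot2d\sum_vh(v)\lesssim\tau$. By (a), the sum $\sum_e|\nabla_eg_r|$ is at least the average distance from $r$. The triangle inequality now bounds the diameter.
\end{proof}

Each funnel will end in a node of weight $\infty$ or $0$. Such a node can block traffic, so the graph must be well connected without it. Moreover, the two funnels should be far apart. The following lemma provides both properties. Primes on $g$, $K$, $L$, $\D$, and $\tau$ refer to $G'$.

\begin{lemma}\label{lem:remove}
For every $r\in V$ there is a node $b\ne r$ such that $G'=G-b$ is connected, $\tau'\lesssim\tau$, and $g'_r(v)\lesssim\tau/n$ for all neighbors $v$ of $b$.
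\end{lemma}

\begin{proof}
We pick a node that carries little flow and then reroute this flow. Let $p(v)=\sum_{e\ni v}|\nabla_eg_r|$ and $q(v)=\sum_{e\ni v}\sum_{u\in V}(\nabla_eg_u)^2$. Lemma~\ref{lem:green} bounds the means of $g_r$, $p$, and $q$. By Markov's inequality, some $b\ne r$ satisfies
\begin{equation}\label{eq:generic}
g_r(b)\lesssim\tau/n,\qquad p(b)\lesssim\sqrt\tau/n,\qquad q(b)\lesssim\sqrt\tau.
\end{equation}

Suppose that $G-b$ is disconnected, and let $S$ be a component that does not contain $r$. All paths from $r$ to $S$ pass through $b$. Hence Lemma~\ref{lem:green}(a) gives $|S|\le np(b)\lesssim\sqrt\tau$ and $g_r\le g_r(b)$ on $S$. Let $b^*$ be a node of $S$ farthest from $b$. Then $G-b^*$ is connected. A simple path that starts at $u\notin S$ and uses an edge $e\ni b^*$ must end in $S$, so $|\nabla_eg_u|\le|S|/n$. It follows that $p(b^*)\le d|S|/n$ and $q(b^*)\le2d|S|$. Thus $b^*$ also satisfies~\eqref{eq:generic}, and we may assume that $G'$ is connected.

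The graph $G'$ is covered by its balls of radius $\diam(G)$ around the neighbors of $b$. A shortest path in $G'$ has at most $2\diam(G)+1$ nodes in each ball, so $\diam(G')\lesssim\sqrt\tau$. By Lemma~\ref{lem:green}(a), all entries of $K'$ have absolute value at most $\diam(G')$.

For a function $\varphi$ on $V$, let $\sigma(v)=\varphi(v)-\varphi(b)$ if $v\sim b$, and $\sigma(v)=0$ otherwise. On $V'=V\setminus\{b\}$ we have $L'\varphi=L\varphi-\sigma$, and therefore
\begin{equation}\label{eq:reroute}
K'\bigl((L\varphi)|_{V'}\bigr)=\varphi|_{V'}+K'\sigma+\text{const}.
\end{equation}
First take $\varphi=g_r$. Then $\|\sigma\|_1=p(b)$, so any two values of $g'_r-g_r$ differ by at most $2\diam(G')p(b)$. Comparing a neighbor $v$ of $b$ with a zero of $g'_r$ gives
\[
g'_r(v)\le g_r(b)+p(b)+2\diam(G')\,p(b)\lesssim\tau/n.
\]
Next take $\varphi=Kf$, where $f$ is a unit eigenvector of $L'$ for the eigenvalue $1/\tau'$, extended by $f(b)=0$. Since $\nabla_e\varphi=\sum_uf(u)\nabla_eg_u$, we have $\|\sigma\|_1^2\le d\,q(b)$. The triangle inequality for $\sqrt{\D'}$ in~\eqref{eq:reroute} yields
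\[
\sqrt{\tau'}\le\sqrt{\D(Kf)}+\sqrt{\ip{\sigma}{K'\sigma}}\le\sqrt\tau+\sqrt{d\,q(b)\diam(G')}\lesssim\sqrt\tau.\qedhere
\]
\end{proof}

We apply Lemma~\ref{lem:remove} twice. First we remove a node $a$ from $G$, using any $r$, and fix a neighbor $a'$ of $a$. Then we remove a node $b$ from $G-a$, using $r=a'$, and fix a neighbor $b'\ne a$ of $b$. The remaining graph $H$ is connected, has $N=n-2$ nodes, and satisfies $\tau_H\lesssim\tau$. Let $g_1$ and $g_2$ be the Green's functions \emph{of $H$} at $a'$ and at $b'$, respectively, and define
\[
\kappa=\max\Bigl\{\frac{\tau}{N},\ \frac{\tau_H}{N},\ \bar g_1,\ \bar g_2,\ g_1(b'),\ g_2(a'),\ \sum_{e\in E(H)}|\nabla_eg_1|\,|\nabla_eg_2|\Bigr\}.
\]

\begin{lemma}\label{lem:kappa}
$\kappa\lesssim\tau/n$.
\end{lemma}

\begin{proof}
Let $\kappa_0$ be the maximum of the first six terms. The symmetry of $K_H$ gives $g_2(a')-\bar g_2=g_1(b')-\bar g_1$. Hence $\kappa_0\lesssim\tau/n$ by Lemmas~\ref{lem:green} and~\ref{lem:remove}.

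For the last term, let $y_i=1+g_i/\kappa_0\in[1,n^4]$ and $\Gamma(t)=t\ln t$. For $u\sim v$, Taylor's theorem and Lemma~\ref{lem:green}(c) give
\[
\frac{(\nabla_{uv}y_1)^2}{y_1(u)}\lesssim\Gamma(y_1(v))-\Gamma(y_1(u))-\Gamma'(y_1(u))\,(y_1(v)-y_1(u)).
\]
Multiply by $y_2(u)$ and sum. Since $\Gamma$ and $\Gamma'$ are nonnegative on $[1,\infty)$, we obtain
\begin{align*}
\sum_u\sum_{v\sim u}\frac{y_2(u)}{y_1(u)}(\nabla_{uv}y_1)^2
&\lesssim\ip{y_2\,\Gamma'(y_1)}{L_Hy_1}-\ip{\Gamma(y_1)}{L_Hy_2}\\
&\le\frac{y_2(a')\,\Gamma'(y_1(a'))+\overline{\Gamma(y_1)}}{\kappa_0}\lesssim\frac1{\kappa_0}.
\end{align*}
The last step uses $y_2(a')\le2$ and $\bar y_1\le2$. The same bound holds with the indices exchanged. Cauchy--Schwarz now gives $\sum_e|\nabla_ey_1||\nabla_ey_2|\lesssim1/\kappa_0$, so the last term is $\lesssim\kappa_0$.
\end{proof}

We can now define the weights. Let
\[
\theta=\kappa\ln^4n,\qquad\beta=1-\frac1{\ln n},\qquad h_i=g_i+\theta,\qquad U=\ln\frac{h_1}{h_2},
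\]
and set
\begin{equation}\label{eq:weights}
w_a=\infty,\qquad w_b=0,\qquad\ln w_v=\beta\,\sgn(U(v))\,\bigl(|U(v)|-\ln2\bigr)_+\quad\text{for }v\in H.
\end{equation}
The two funnels together form the set $F=\{v\in H: g_1(v)>\theta\text{ or }g_2(v)>\theta\}$. On $H\setminus F$ we have $w=1$. By Lemma~\ref{lem:green}(c), all nodes $v$ and edges $e$ of $H$ satisfy
\begin{equation}\label{eq:wprops}
n^{-4}\le w_v\le n^4,\qquad|\nabla_e\ln w|\le\beta|\nabla_eU|\le2\ln(3d).
\end{equation}
Note also that $\max\{\tau,\tau_H\}\ln^4n\le N\theta\lesssim\tau$. The following Hardy inequality will show that the funnels are too shallow to hold much load.

\begin{lemma}\label{lem:hardy}
Every function $\phi\ge0$ on $H$ satisfies
\[
\sum_{uv\in E(H)}4\sinh^2\Bigl(\frac{\nabla_{uv}U}{4}\Bigr)\phi(u)\phi(v)\le\D_H(\phi)+\frac{\|\phi\|^2}{N\theta}.
\]
\end{lemma}

\begin{proof}
For an edge $uv$ write $\alpha_i=h_i(v)/h_i(u)$. For $i=1,2$ we have
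\[
-\frac{\|\phi\|^2}{N\theta}\le\ip{L_Hh_i}{\phi^2/h_i}=\sum_{uv}\bigl(\phi(u)^2+\phi(v)^2-\alpha_i\phi(u)^2-\phi(v)^2/\alpha_i\bigr).
\]
Average the two inequalities. Then use $\alpha_1\phi(u)^2+\phi(v)^2/\alpha_2\ge2\sqrt{\alpha_1/\alpha_2}\,\phi(u)\phi(v)$ and the same bound with the indices exchanged. The summand becomes at most $\phi(u)^2+\phi(v)^2-2\cosh(\nabla_{uv}U/2)\phi(u)\phi(v)$. The claim follows from $2\cosh(2y)=2+4\sinh^2y$.
\end{proof}

\subsection{Phase 1: Reducing the Potential}

In all three phases we assume that $\lo$ is an integer; this assumption is removed in the proof of Theorem~\ref{thm:main}. Let $x=\ell-\lo$ be the \emph{deviation} and let $\Phi=\|x\|^2$.

\begin{lemma}\label{lem:phase1}
The potential $\Phi$ never increases. At time $2\tau\ln(n\Delta^2)$ we have $\Phi\le n^7$ with probability at least $1-n^{-3}$.
\end{lemma}

\begin{proof}
Activating $e$ lowers $\Phi$ by $(\nabla_ex)^2/2$ if $\nabla_ex$ is even, and by $((\nabla_ex)^2-1)/2$ if it is odd. In the odd case, $x$ is nonzero at an endpoint of $e$. Therefore
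\begin{equation}\label{eq:phi}
2\,\A\Phi\le-\D(x)+\min\{|E|,\,d\|x\|_1\}.
\end{equation}
With~\eqref{eq:poincare} this gives $\Ex\Phi(t)\le e^{-t/(2\tau)}n\Delta^2+\tau|E|$, which is at most $n^4$ at the stated time. Markov's inequality completes the proof.
\end{proof}

\subsection{Phase 2: Flattening the Deviation}

Biased rounding errors could pile up to large peaks. To exclude this, we first bound their total influence on a node. The \emph{bias} of an edge $e=uv$ is $\varepsilon_e=|w_u-w_v|/(w_u+w_v)$, with $\varepsilon_e=1$ for edges at $a$ or $b$. Using the Green's functions of $G$, define
\[
Q=d+\max_{r\in V}\sum_{e\in E}\varepsilon_e|\nabla_eg_r|.
\]

\begin{lemma}\label{lem:Q}
$Q\lesssim1$.
\end{lemma}

\begin{proof}
Fix $r$. The edges at $a$ and $b$ contribute at most $2d$. For an edge $e=uv$ of $H$ we have $\varepsilon_e=\tanh(|\nabla_e\ln w|/2)\le2\sinh(|\nabla_eU|/4)$. Let $\phi=\sqrt{g_r+\tau/n}$. By Lemma~\ref{lem:green} we have $|\nabla_eg_r|\lesssim|\nabla_e\phi|\sqrt{\phi(u)\phi(v)}$, $\D(\phi)\lesssim1$, and $\|\phi\|^2\lesssim\tau\le N\theta$. By Cauchy--Schwarz and Lemma~\ref{lem:hardy}, the contribution of the edges of $H$ is
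\[
\lesssim\sqrt{\D(\phi)}\cdot\sqrt{\D(\phi)+\|\phi\|^2/(N\theta)}\lesssim1.\qedhere
\]
\end{proof}

We call the deviation \emph{flat} if $\Phi\le2Q\|x\|_1$.

\begin{lemma}\label{lem:phase2}
If $\Phi\le n^7$ initially, then with probability at least $1-n^{-6}$ the first time at which $x$ is flat is $\lesssim\tau$.
\end{lemma}

\begin{proof}
We combine $\Phi$ with a second potential $W=\ip{x}{Kx}\in[0,\tau\Phi]$. Activating $e=uv$ subtracts $j(\delta_u-\delta_v)$ from $x$, where $|j|\le|\nabla_ex|$ and $|2\Ex j-\nabla_ex|\le\varepsilon_e$. This changes $W$ by $-2j\,\nabla_e(Kx)+j^2R_e$, where $R_e\le1$ is the effective resistance of $e$. We have $\sum_e\nabla_ex\,\nabla_e(Kx)=\Phi$ and $\nabla_e(Kx)=\sum_rx_r\nabla_eg_r$. Hence
\[
\A W\le-\Phi+(Q-d)\|x\|_1+\D(x).
\]
By~\eqref{eq:phi}, the sum $Z=W+2\Phi$ satisfies $\A Z\le-\Phi+Q\|x\|_1$. As long as $x$ is not flat, we thus have $\A Z\le-\Phi/2\le-Z/(2\tau+4)$ and $Z\ge1$. So $e^{t/(2\tau+4)}Z(t)$, stopped when $x$ first becomes flat, is a supermartingale. The probability that it has not stopped by time $t$ is at most $(\tau+2)n^7e^{-t/(2\tau+4)}$.
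\end{proof}

\subsection{Phase 3: Annihilating Defects}

We now study deviations $\eta\in\{-1,0,1\}^V$ with sum zero, which we call \emph{configurations}. A nonzero entry is a \emph{defect}, and its value is its \emph{sign}. Assume that $\lo$ is even, so that the defects are the odd loads. When an edge $uv$ is activated, two opposite defects annihilate and two equal defects stay. A defect on $u$ moves to an empty node $v$ with probability $w_v/(w_u+w_v)$. If $\lo$ is odd, the same holds with $1/w$ in place of $w$. This exchanges $(a,a',g_1)$ with $(b,b',g_2)$ and leaves $\kappa$ unchanged, so it suffices to treat the even case.

A \emph{class} $\Omega$ consists of all nonzero configurations with given values $\eta_a$ and $\eta_b$ and a given number $k$ of defects in $H$. Its \emph{size} is $\Psi=2k+|\eta_a|+3|\eta_b|$, and we put $\Psi(0)=0$. Moves inside $H$ preserve the class. All other transitions, namely annihilations, moves into $a$, and moves out of $b$, lower $\Psi$. Our goal is to show that a class is left at rate roughly $\Psi/\tau$, in the sense of an eigenvalue bound.

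The moves inside $H$ are reversible with respect to $\nu(\eta)=\prod_{v\in H:\,\eta_v\ne0}w_v$. For a function $f$ on $\mathbb{Z}^V$ that vanishes outside a class $\Omega$, define its \emph{energy}
\begin{align*}
\En(f)&=-\sum_{\eta\in\Omega}\nu(\eta)f(\eta)\,\A f(\eta)\\
&=\sum_{\{\eta,\eta'\}\subseteq\Omega}\nu(\eta)\,\A(\eta,\eta')\bigl(f(\eta)-f(\eta')\bigr)^2+\sum_{\eta\in\Omega}\nu(\eta)f(\eta)^2\,\mathrm{out}(\eta).
\end{align*}
Here $\A(\eta,\eta')$ is the transition rate, and $\mathrm{out}(\eta)$ is the total rate from $\eta$ to configurations outside $\Omega$.

Fix a class $\Omega$ and such a function $f\ge0$ for which $P=\nu f^2$ is a probability distribution. We split $\En=\En(f)$ according to the defect that moves. For a sign $s$, let $\Omega_s$ be the set of vectors obtained from members of $\Omega$ by deleting a defect of sign $s$ from $H$. For an edge $uv$ of $H$ let $c_{uv}=w_uw_v/(w_u+w_v)$, and let $c_{aa'}=w_{a'}$. Consider the terms
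\begin{equation}\label{eq:terms}
c_{uv}\,\nu(\xi)\bigl(f(\xi+s\delta_u)-f(\xi+s\delta_v)\bigr)^2,
\end{equation}
where $uv\in E(H)\cup\{aa'\}$, $s=\pm1$, and $\xi\in\Omega_s$ with $\xi_u,\xi_v\ne s$.

These terms sum to at most $\En$. Indeed, for edges of $H$, the terms with $\xi_u=\xi_v=0$ make up the first sum in $\En$. A configuration $\eta$ with opposite defects on $u$ and $v$ occurs in two terms, which add up to $(c_{uv}/w_u+c_{uv}/w_v)P(\eta)=P(\eta)$. This accounts for their annihilation. A nonzero term of $aa'$ equals $P(\xi+s\delta_{a'})$, and activating $aa'$ takes this configuration out of $\Omega$. All other terms vanish.

Let $\En_e$ be the sum of the terms~\eqref{eq:terms} of an edge $e$. For a sign $s$ and a \emph{funnel state} $\zeta\in\{-1,0,1\}^F$, let $\En_e^{s,\zeta}$ be the part of $\En_e$ with sign $s$ and $\xi|_F=\zeta$. On $H$ we define
\[
\rho(v)=P(\eta_v\ne0),\qquad\phi_{s,\zeta}(v)=\sqrt{P(\eta_v=s,\ \eta|_F=\zeta)},\qquad\chi=\Bigl(1-\frac{g_1+g_2}{\theta}\Bigr)_+.
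\]
The cutoff function $\chi$ vanishes on $F$. Let $\mu_{s,\zeta}$ be the mean of $\chi\phi_{s,\zeta}$ over $H$. The next lemma says that if the energy is low, then most defects are outside the funnels, and each sign is spread evenly there even when the funnel state is known.

\begin{lemma}\label{lem:spread}
If $k\ge1$ and $16d^2\En\le k/(N\theta)$, then
\begin{align}
\sum_{v\in H}(1-\chi(v)^2)\,\rho(v)&=o(1)\cdot k,\label{eq:outside}\\
\sum_{s,\zeta}\|\chi\phi_{s,\zeta}-\mu_{s,\zeta}\|^2&=o(1)\cdot k.\label{eq:even}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:outside}, we show that $\phi=\sqrt\rho$ is almost constant. The point is that defects which block each other can only weaken the bias. For an edge $e=uv$ of $H$, let $p_u=P(\eta_u\ne0,\eta_v=0)$ and $p_v=P(\eta_u=0,\eta_v\ne0)$. Then $p_u/w_u$ is the sum of $\nu(\xi)f(\xi+s\delta_u)^2$ over all $s$ and all $\xi\in\Omega_s$ with $\xi_u=\xi_v=0$, and likewise for $v$. The Euclidean triangle inequality gives
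\[
\bigl|\sqrt{p_u/w_u}-\sqrt{p_v/w_v}\bigr|\le\sqrt{\En_e/c_e}.
\]
Let $q=\exp(\beta|\nabla_eU|/2)\in[1,3d]$. By~\eqref{eq:wprops} we get $\sqrt{p_v}\le q\sqrt{p_u}+4d\sqrt{\En_e}$. Since $\rho(u)-p_u=\rho(v)-p_v\ge0$, this implies $\phi(v)\le q\phi(u)+4d\sqrt{\En_e}$.

Name the endpoints so that $\phi(v)\ge\phi(u)$, and let $y=\min\{\phi(v),q\phi(u)\}$. Then $y-\phi(u)\le(q^{1/2}-q^{-1/2})\sqrt{y\,\phi(u)}$. Using $\sinh(\beta t)\le\beta\sinh t$ for $t\ge0$, we obtain
\[
|\nabla_e\phi|\le2\beta\sinh\Bigl(\frac{|\nabla_eU|}4\Bigr)\sqrt{\phi(u)\phi(v)}+4d\sqrt{\En_e}.
\]
Take Euclidean norms over the edges and apply Lemma~\ref{lem:hardy} with $\|\phi\|^2=k$. This gives
\[
\sqrt{\D_H(\phi)}\le\beta\sqrt{\D_H(\phi)}+2\sqrt{k/(N\theta)}.
\]
Hence $\|\phi-\bar\phi\|^2\le\tau_H\D_H(\phi)\le4k/\ln^2n$. Now~\eqref{eq:outside} follows, because $\rho\le2k/N+2(\phi-\bar\phi)^2$ and the mean of $1-\chi^2$ is at most $4\kappa/\theta=o(1)$.

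For~\eqref{eq:even}, let $e=uv$ be an edge of $H$ with $u,v\notin F$, so that $w_u=w_v=1$. Then
\[
\phi_{s,\zeta}(u)^2=P(\eta_u=\eta_v=s,\ \eta|_F=\zeta)+\sum_{\xi\in\Omega_s:\ \xi|_F=\zeta,\ \xi_u,\xi_v\ne s}\nu(\xi)f(\xi+s\delta_u)^2,
\]
and likewise for $v$. The triangle inequality gives
\begin{equation}\label{eq:bulkedge}
(\nabla_e\phi_{s,\zeta})^2\le\En_e^{s,\zeta}/c_e=2\En_e^{s,\zeta}.
\end{equation}
Expanding the squares shows that every function $\varphi$ satisfies
\[
\D_H(\chi\varphi)=\sum_{uv}\chi(u)\chi(v)(\nabla_{uv}\varphi)^2+\ip{\chi\varphi^2}{L_H\chi}.
\]
Wherever $\chi>0$, we have $L_H\chi\le-L_H(g_1+g_2)/\theta\le2/(N\theta)$. Apply this with $\varphi=\phi_{s,\zeta}$ and sum over $s$ and $\zeta$, noting that $\sum_{s,\zeta}\|\phi_{s,\zeta}\|^2=k$. By~\eqref{eq:poincare} and~\eqref{eq:bulkedge}, the left side of~\eqref{eq:even} is at most $\tau_H(2\En+2k/(N\theta))\le3k/\ln^4n$.
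\end{proof}

We now prove the eigenvalue bound.

\begin{lemma}\label{lem:energy}
Every function $f$ that vanishes outside a class of size $\Psi$ satisfies
\[
\En(f)\gtrsim\frac{\Psi}{\tau}\sum_\eta\nu(\eta)f(\eta)^2.
\]
\end{lemma}

\begin{proof}
The idea is to walk from a random node into the funnel, until we reach its first defect or the node $a$. Whatever sign we find there, Lemma~\ref{lem:spread} provides a defect of the opposite sign at the start of the walk. Thus defects that clog the funnel serve as targets.

Since $\En(|f|)\le\En(f)$, we may assume that $f\ge0$ and that $P=\nu f^2$ is a probability distribution. Suppose first that $b$ carries a defect whose sign does not occur in $H$. Then $k\le2$, and activating $bb'$ always leaves the class. Hence $\En\ge1\gtrsim\Psi/\tau$. Otherwise, since configurations have sum zero, one of the following holds.
\begin{enumerate}
\item[(i)] Both signs occur in $H$. Their numbers differ by at most $2$, so each is at least $k/4$.
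\item[(ii)] $H$ contains exactly one defect, and $a$ carries a defect of the opposite sign.
\end{enumerate}
In both cases $\Psi\le6k$, so we have to show that $\En\gtrsim k/\tau$. As $N\theta\lesssim\tau$, we may assume that the hypothesis of Lemma~\ref{lem:spread} holds.

\emph{Paths.} Take the random path of Lemma~\ref{lem:green}(a) for $g_1$ in $H$, and put the edge $aa'$ in front of it. This gives a path $\gamma=(v_0,\dots,v_j)$ with $v_0=a$ and $v_1=a'$, whose last node $z=v_j$ is uniform on $H$. It uses an edge $e$ of $H$ with probability $\pi_e=|\nabla_eg_1|$, and we put $\pi_{aa'}=1$. Call $\gamma$ \emph{good} if $g_1(z)\le\theta$ and $g_2\le\theta$ on $v_1,\dots,v_j$. We have $\Ex g_1(z)\le\kappa$, and the expected maximum of $g_2$ on $v_1,\dots,v_j$ is at most $g_2(a')+\sum_{e\in E(H)}\pi_e|\nabla_eg_2|\le2\kappa$. So $\gamma$ is good with probability $1-o(1)$.

On the nodes $v_1,\dots,v_j$ of a good path we have $h_2\le2\theta$, and hence $w\ge(h_1/(4\theta))^\beta\ge e^{-4}h_1/(4\theta)$. By Lemma~\ref{lem:green}(c), each of its edges $e=uv$ in $H$ satisfies
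\[
\frac{\pi_e}{c_e}\lesssim\theta\,\frac{|\nabla_eh_1|}{\max\{h_1(u),h_1(v)\}}\le\theta\,|\nabla_e\ln h_1|.
\]
These bounds telescope, because $h_1$ decreases along the path. Moreover, $d\,g_1(a')\ge L_Hg_1(a')\ge1/2$ gives $1/c_{aa'}\lesssim\theta$. Thus there is an $R\lesssim\theta$ such that all good paths satisfy
\begin{equation}\label{eq:resistance}
\sum_{e\in\gamma}\pi_e/c_e\le R.
\end{equation}

\emph{Moving one defect.} Fix a good path $\gamma$ and a funnel state $\zeta$. Since $g_1$ decreases along $\gamma$, its nodes in $F$ are exactly $v_1,\dots,v_{i-1}$ for some $1\le i\le j$. Let $v_r$ be the last of these nodes that carries a defect in $\zeta$, and let $r=0$ if there is none. Let $s=s(\gamma,\zeta)$ be the sign opposite to that of the defect on $v_r$. If $r=0$ and $\eta_a=0$, let $s=1$. For $r\le t\le i$ define
\[
B_t=\Bigl(\sum_{\xi\in\Omega_s:\ \xi|_F=\zeta,\ \xi_{v_i}=0}\nu(\xi)\,f(\xi+s\delta_{v_t})^2\Bigr)^{1/2}.
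\]
Then $B_r=0$, because $\xi+s\delta_{v_r}\notin\Omega$, and $B_i=\phi_{s,\zeta}(v_i)$, because $v_i\notin F$. No $\xi$ in this sum has a defect of sign $s$ on $v_r,\dots,v_i$. Hence~\eqref{eq:terms} and the triangle inequality give $(B_{t+1}-B_t)^2\le\En_e^{s,\zeta}/c_e$ for $e=v_tv_{t+1}$ and $r\le t<i$. From $v_i$ to $z$ we continue with~\eqref{eq:bulkedge}. Cauchy--Schwarz and~\eqref{eq:resistance} yield
\[
\phi_{s,\zeta}(z)^2\le\Bigl(\sum_{e\in\gamma}\sqrt{\En_e^{s,\zeta}/c_e}\Bigr)^2\le R\sum_{e\in\gamma}\frac{\En_e^{s,\zeta}}{\pi_e}.
\]
We sum over $\zeta$ and take the expectation over $\gamma$. Each edge $e$ is used with probability $\pi_e$, so
\begin{equation}\label{eq:upperX}
X:=\Ex_\gamma\Bigl[\mathbf 1_{\{\gamma\text{ good}\}}\sum_\zeta\phi_{s(\gamma,\zeta),\zeta}(z)^2\Bigr]\le R\,\En.
\end{equation}

\emph{Supply of the required sign.} It remains to bound $X$ from below. For every good $\gamma$,
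\[
\sum_\zeta\|\chi\phi_{s(\gamma,\zeta),\zeta}\|^2=\sum_{v\in H}\chi(v)^2\,P\bigl(\eta_v=s(\gamma,\eta|_F)\bigr)\ge\Bigl(\frac14-o(1)\Bigr)k.
\]
In case (i) this follows from~\eqref{eq:outside}, as each sign has at least $k/4$ defects in $H$. In case (ii), if the defect is at a node with $\chi>0$, then $\eta|_F=0$ and the defect has the required sign $-\eta_a$. So~\eqref{eq:outside} applies again.

We have $\|\chi\phi_{s,\zeta}\|^2=N\mu_{s,\zeta}^2+\|\chi\phi_{s,\zeta}-\mu_{s,\zeta}\|^2$. Therefore~\eqref{eq:even} gives $\sum_\zeta\mu_{s(\gamma,\zeta),\zeta}^2\ge(1/4-o(1))k/N$ for every good $\gamma$. Finally,
\[
\phi_{s,\zeta}(z)^2\ge\tfrac12\mu_{s,\zeta}^2-\bigl(\chi(z)\phi_{s,\zeta}(z)-\mu_{s,\zeta}\bigr)^2.
\]
Since $z$ is uniform, \eqref{eq:even} shows that the last term, summed over both signs and all $\zeta$, has expectation $o(1)\,k/N$. Hence $X\ge(1/8-o(1))k/N$. With~\eqref{eq:upperX} we get $\En\ge k/(10NR)\gtrsim k/\tau$.
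\end{proof}

Lemma~\ref{lem:energy} gives a rate proportional to $\Psi$, and there are only $n^{O(\Psi)}$ configurations of size at most $\Psi$. This is what allows us to start from an arbitrary configuration.

\begin{lemma}\label{lem:phase3}
From any configuration, with probability at least $1-n^{-6}$, all defects vanish within time $\lesssim\tau$.
\end{lemma}

\begin{proof}
We show that the size halves quickly. Choose $1\le\tau^*\lesssim\tau$ such that Lemma~\ref{lem:energy} reads $\En(f)\ge(\Psi/\tau^*)\sum\nu f^2$. Start at $\eta_0\ne0$ with size $\Psi_0$, and let $p_t$ be the distribution at time $t$. Define
\[
M_t=n^6\tau^*e^{t/(2\tau^*)},\qquad y_t(\eta)=\frac{p_t(\eta)\,M_t^{\Psi(\eta)}}{\sqrt{\nu(\eta)}},\qquad Z(t)=\sum_{\eta\ne0}y_t(\eta)^2.
\]
Let $f_\Omega$ equal $y_t/\sqrt\nu$ on the class $\Omega$ and $0$ elsewhere. The forward equation for $p_t$ gives
\[
\frac12Z'(t)=\sum_{\eta\ne0}\frac{\Psi(\eta)}{2\tau^*}y_t(\eta)^2-\sum_\Omega\En(f_\Omega)+\sum_{\eta\to\eta'}\A(\eta,\eta')\,M_t^{\Psi(\eta')-\Psi(\eta)}\sqrt{\frac{\nu(\eta)}{\nu(\eta')}}\;y_t(\eta)y_t(\eta'),
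\]
where the last sum runs over the transitions between different classes. Such a transition has rate at most $1$, lowers $\Psi$, and by~\eqref{eq:wprops} changes $\nu$ by a factor of at most $n^8$. Each configuration has at most $|E|$ outgoing and $2|E|$ incoming transitions. So the last sum is at most $n^6Z(t)/M_t\le Z(t)/\tau^*$. Since $\Psi(\eta)\ge2$ for $\eta\ne0$, Lemma~\ref{lem:energy} now gives $Z'(t)\le0$.

It follows that $y_t(\eta)\le y_0(\eta_0)$ for all $\eta\ne0$. We have $n^{-\Psi}\le\sqrt\nu\le n^{\Psi}$, so every $\eta$ with $\Psi_0/2<\Psi(\eta)\le\Psi_0$ satisfies
\[
p_t(\eta)\le\bigl(n^2M_0\,e^{-t/(4\tau^*)}\bigr)^{\Psi_0}.
\]
There are at most $(2n+1)^{\Psi_0}$ such configurations, and $M_0=n^{O(1)}$. Hence, after time $O(\tau^*\log n)$, the size is at most $\Psi_0/2$ with probability at least $1-n^{-7}$. Since $\Psi_0\le2n$, it suffices to repeat this $O(\log n)$ times.
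\end{proof}

It remains to combine the three phases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the weights~\eqref{eq:weights}. We couple the processes for different load vectors as follows. They use the same clocks, and at each activation they use the same random choice of the endpoint that would receive the odd value. Given this choice, both new loads are nondecreasing functions of $\ell_u+\ell_v$, and they add up to this sum. Hence the coupling preserves the coordinatewise order and never increases the $\|\cdot\|_1$-distance of two load vectors.

Assume first that $\lo$ is an integer. By Lemma~\ref{lem:phase1}, we reach $\|x\|_1\le\Phi\le n^7$, and this bound persists. We now repeat the following \emph{round}. Wait until $x$ is flat (Lemma~\ref{lem:phase2}), and suppose that $x\ne0$. The positive entries of $x$ sum to $\|x\|_1/2$. By Cauchy--Schwarz, their number is at least $\|x\|_1^2/(4\Phi)\ge\|x\|_1/(8Q)$, and the same holds for the negative entries. Let $\eta$ be a configuration with $\lceil\|x\|_1/(8Q)\rceil$ defects of each sign, placed on nodes where $x$ has that sign. Then
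\[
\|x-\eta\|_1\le\Bigl(1-\frac1{4Q}\Bigr)\|x\|_1.
\]
Couple our process with the one started at $\lo+\eta$, and wait until the latter has no defects (Lemma~\ref{lem:phase3}). Their distance has not increased, so $\|x\|_1$ has shrunk by the factor $1-1/(4Q)$.

After $\lceil32Q\ln n\rceil$ rounds we have $\|x\|_1<1$ and thus $x=0$. By Lemma~\ref{lem:Q}, all rounds together take time $\lesssim\tau$. Since $Q\le d+|E|$, there are at most $n^3$ rounds, so the total failure probability is at most $3n^{-3}$.

If $\lo$ is not an integer, choose vectors $\ell^-\le\ell(0)\le\ell^+$ with averages $\lfloor\lo\rfloor$ and $\lceil\lo\rceil$ by changing each load by at most one. Both have discrepancy at most $\Delta+1$. Once the coupled processes started from $\ell^-$ and $\ell^+$ are constant, all loads of our process are in $\{\lfloor\lo\rfloor,\lceil\lo\rceil\}$.

Thus, with probability at least $1-6n^{-3}$, perfect balance holds at a fixed time $t=\Theta(\tau(\log\Delta+(d\log n)^C))$, where we may take $C\ge2$. The number of time steps up to $t$ is Poisson distributed with mean $|E|t=\Omega(\log^2n)$. It is therefore at most $2|E|t$ with probability at least $1-n^{-3}$.
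\end{proof}

\end{document}
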